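# Approximating k-Anonymization with Non-Uniform Loss of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Gionis and Tassa introduced three entropy-based measures of the information that is lost in $k$-anonymization. They gave $O(\log k)$-approximations for two of them, and asked whether the third, the *non-uniform entropy measure*, can be approximated. We show that it is exponentially harder. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ and every sufficiently large fixed $k$, no polynomial-time algorithm achieves the ratio $k^{1/3-\varepsilon}$. This holds already for suppression in tables with an unbounded number of binary attributes.

We also give approximation algorithms for this measure, for generalization by suppression, hierarchies, intervals or unrestricted subsets. On $n$ records, they achieve the ratio $O(\sqrt k\log^{3/2}k)$ in time $n^{O(k)}$, and the ratio $O(k)$ in fully polynomial time. If the output need only be $\lceil(1-\varepsilon)k\rceil$-anonymous, then $O(\varepsilon^{-1}\log k)$ times the loss of an optimal $k$-anonymization is attainable in time $n^{O(k)}$. All of these results also hold for anonymizing set-valued data by deleting items.

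## 1 Introduction

Suppose that a health registry lists the native language of each patient, and that 999 of every 1000 patients speak the same language. Hiding that entry for a member of the majority costs a researcher almost nothing, since she could have guessed it. Hiding it for any other patient costs her about ten bits or more. A faithful account of the damage done by anonymization should therefore charge different amounts to different records, even when they are published in identical form. This paper shows that such an account changes the computational nature of the problem.

### 1.1 k-Anonymization and loss of information

A table is *$k$-anonymous* [Sam01, Swe02] if each of its public records occurs at least $k$ times. One reaches this state by suppressing entries or by replacing them with sets of values.

Meyerson and Williams [MW04] proved that minimizing the number of suppressed entries is NP-hard, and gave an $O(k\log k)$-approximation in time $n^{O(k)}$. Aggarwal et al. [AFK+05] obtained the ratio $O(k)$ in *fully polynomial* time, that is, in time polynomial in both the table size and $k$. Gionis and Tassa [GT09] and Park and Shim [PS07] reached $O(\log k)$ for fixed $k$; see also [KT12]. For hierarchical generalization, the bound of [GT09] covers their monotone entropy measure, and their entropy measure whenever it is monotone.

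In all of these results, records that are published identically pay identically. The non-uniform entropy measure of [GT09] instead charges each entry for the information needed to recover its own value. It has since been used in the de-identification of health data [EDI+09]. Finding any approximation algorithm for it is one of the two main open problems of [GT09]. The obstacle identified there is the passage from a cheap cover of the records to a cheap partition. We know of no subsequent approximation guarantee for this measure, and of no lower bound beyond NP-hardness of the exact problem.

The same asymmetry arises when records are sets of items and one counts deleted items. This model is called $k$-anonymity by suppression in [EEMM24]. The algorithms of [MN08, EEMM24] avoid the asymmetry by allowing items to be added as well.

### 1.2 Our contribution

Our main result shows that the obstacle is inherent.

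**Theorem 1.1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ there is $k_0$ such that, for every fixed $k\ge k_0$, no polynomial-time algorithm approximates $k$-anonymization under the non-uniform entropy measure within $k^{1/3-\varepsilon}$. This holds for suppression of binary attributes, whose number is part of the input.*

We complement it with three algorithms. They apply to *admissible* generalization rules (Definition 2.1), which include suppression, hierarchies, intervals and unrestricted subsets. Let $OPT$ be the least non-uniform entropy loss of a $k$-anonymization.

**Theorem 1.2** *For admissible generalization rules and $2\le k\le n$, one can compute:*

1. *a $k$-anonymization of loss $O(k)\cdot OPT$, in fully polynomial time;*
2. *for any $1\le m\le k$, an $m$-anonymization of loss $O\big(\frac{k\log k}{k-m+1}\big)\cdot OPT$, in time $n^{O(k)}$;*
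3. *a $k$-anonymization of loss $O(\sqrt k\log^{3/2}k)\cdot OPT$, in time $n^{O(k)}$.*

Both theorems also hold for item deletion. Thus, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for large fixed $k$ lies between $k^{1/3-o(1)}$ and $k^{1/2+o(1)}$. We do not determine the exact exponent. By part 2, giving up one percent of the anonymity level restores a logarithmic ratio.

The plan of our main algorithm comes from lower-bounded facility location: first meet the lower bounds approximately [GMM00, KM00], and then repair them by solving a capacitated problem [Svi10]. There, moving a client costs its travel distance. Here, a moved record may also increase the loss of every record that it joins.

The hardness proof uses the noise test of [KKMO07], with small correlation as in [MNT16], and random sparsification in the spirit of [Tre01]. Its new ingredient is a layered table in which a shortage of records is passed from each layer to the next.

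### 1.3 Organization of the paper

Section 2 fixes the notation, and Section 3 develops the basic properties of the measure. Theorem 1.2 is proved in Section 4 and Theorem 1.1 in Section 5. Section 6 lists open problems. One lemma, whose proof uses standard techniques, is proved in the appendix.

## 2 Preliminaries

A database $D$ consists of $n$ records in $A_1\times\dots\times A_r$. Equal records are treated as distinct elements of $D$. For $B\subseteq A_j$, let $\Pr(B)$ be the fraction of records $x$ with $x(j)\in B$. Logarithms are to base 2, and real arithmetic has unit cost. The notation $n^{O(k)}$ omits a factor polynomial in the input size.

Each attribute has a collection $\overline A_j$ of permitted subsets. A *generalization* replaces every entry $x(j)$ by a set $\bar x(j)\in\overline A_j$ that contains it. It is a *$k$-anonymization* if each generalized record occurs at least $k$ times. Its non-uniform entropy loss [GT09] is

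$$\Pi_{ne}=\sum_{x\in D}\sum_{j=1}^r\log\frac{\Pr(\bar x(j))}{\Pr(\{x(j)\})}.$$

In generalization by *suppression*, $\overline A_j$ consists of the singletons and $A_j$.

**Definition 2.1** *The collection $\overline A_j$ is admissible if it contains $A_j$ and all singletons, and contains $B\cap B'$ and $B\cup B'$ whenever $B,B'\in\overline A_j$ intersect.*

We assume that all collections are admissible. For nonempty $S\subseteq D$ there is then a smallest set $\overline S_j\in\overline A_j$ that contains the $j$-th entries of $S$. We assume that it can be found in polynomial time. This is so for explicitly listed collections and for the four examples above.

A *clustering* is a partition of $D$. Given a clustering, it is optimal to publish each record of a cluster $S$ as $(\overline S_1,\dots,\overline S_r)$. Define the *volume* and the *cost* of $S$ by

$$f(S)=\sum_{j=1}^r\log\Pr(\overline S_j),\qquad \mathrm{cost}(S)=\sum_{x\in S}\big(f(S)-f(x)\big),\tag{1}$$

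where $f(x)=f(\{x\})$. Then $OPT$ is the least total cost of a clustering whose clusters have size at least $k$. Since $f$ is monotone, splitting a cluster does not increase the cost. Hence we may take all sizes in $[k,2k-1]$.

## 3 The volume of a set of records

### 3.1 Volume and item deletion

**Lemma 3.1** *If $x\in S\cap T$, then $f(S\cup T)+f(x)\le f(S)+f(T)$.*

**Proof.** Fix $j$, and let $a,b,c$ be the probabilities of $\overline S_j$, $\overline T_j$ and $\{x(j)\}$. The set $\overline S_j\cup\overline T_j$ is permitted and has probability at most $a+b-c$. Moreover $(a+b-c)c\le ab$, because $(a-c)(b-c)\ge0$. Take logarithms and sum over $j$. □

In the *item deletion* problem, records are sets, and every record of a cluster retains only the items common to that cluster. Let $\mathrm{del}(S)$ be the number of deletions in $S$. This is the cost (1) for the volume $f(S)=-|\bigcap_{x\in S}x|$, which is monotone and satisfies Lemma 3.1. Our algorithms use no other property of $f$, so they apply to item deletion too. The next lemma transfers lower bounds in the opposite direction.

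**Lemma 3.2** *Take an item deletion instance with at most $z$ records, where $z\ge4k$, and pad it with empty records to $n=z^2$ records. View it as a binary table, generalized by suppression. Then every $S$ with $|S|<2k$ satisfies*

$$\tfrac12\log n\cdot\mathrm{del}(S)\le\mathrm{cost}(S)\le2\log n\cdot\mathrm{del}(S).$$

**Proof.** The number of suppressed ones is $\mathrm{del}(S)$. Each costs between $\log(n/z)=\frac12\log n$ and $\log n$. A suppressed zero costs at most $-\log(1-1/z)\le2/z$. A column that is suppressed in $S$ contains at least one 1, and its zeros together cost at most $4k/z\le1$. □

**Example 3.3** Take $k-1$ records $\{a\}$ and $k$ records $\{a,b\}$, and pad them with empty records. They can be *covered* by sets of size $k$ with a single deletion, by using one record $\{a,b\}$ twice. In a *clustering*, either all records $\{a,b\}$ lose $b$, or they form a cluster of their own and all records $\{a\}$ lose $a$. By Lemma 3.2, the cheapest cover may thus be $\Omega(k)$ times cheaper than the cheapest clustering under $\Pi_{ne}$. An analysis that compares only against covers cannot give a ratio $o(k)$. □

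### 3.2 Stars

For a record $c$ and a set $P\subseteq D$, put

$$e(c,P)=f(P\cup\{c\})-f(c),\qquad \mathrm{dist}(x,y)=e(x,\{y\})+e(y,\{x\}).$$

Lemma 3.1 gives

$$f(Z\cup P)\le f(Z)+e(c,P)\quad\text{whenever }c\in Z.\tag{2}$$

It follows that $e(c,\cdot)$, which is nonnegative and monotone, is sub-additive, and that

$$e(c,P)\le e(c,\{c'\})+e(c',P)\le\mathrm{dist}(c,c')+e(c',P).\tag{3}$$

The first inequality of (3) implies the triangle inequality for dist. Also, $f(c)-f(x)\le\mathrm{dist}(c,x)$.

**Definition 3.4** *A star is a pair $(c,P)$ with a center $c\in D$ and a possibly empty set $P\subseteq D$. Its weight is*

$$\omega(c,P)=k\,e(c,P)+\sum_{x\in P}\mathrm{dist}(c,x).$$

*The center $c_S$ of a nonempty set $S$ is a record of largest volume in $S$.*

For $x\in S$ we have $e(c_S,S)\le f(S)-f(x)$ and $\mathrm{dist}(c_S,x)\le2(f(S)-f(x))$. Therefore

$$\sum_{x\in S}\mathrm{dist}(c_S,x)\le2\,\mathrm{cost}(S),\qquad\omega(c_S,S)\le\Big(2+\frac k{|S|}\Big)\mathrm{cost}(S).\tag{4}$$

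The following lemma turns stars back into clusters.

**Lemma 3.5** *Let $(c_i,P_i)$ be stars whose sets partition $D$, with $|P_i|\le3k$. Take a graph on these stars, in which the length of an edge is the distance between its two centers, and let $\Lambda$ be its total length. Suppose that each component holds at least $m$ records, where $1\le m\le k$. Then one can find in polynomial time a clustering with sizes in $[m,2m-1]$ and cost at most $5\sum_i\omega(c_i,P_i)+10k\Lambda$.*

**Proof.** List the stars of each component in depth-first order along a spanning tree. The distances between consecutive centers sum to at most $2\Lambda$. Cut each list into runs, closing a run once it holds at least $m$ records, and attach any remainder to the last closed run. Each run holds between $m$ and $5k$ records.

Consider a run with record set $U$, whose consecutive centers have total distance $\lambda$. Let $x\in P_j\subseteq U$. Start from $\{c_j\}$, add the other centers of the run one by one outwards, and then add its sets $P_i$. By (2),

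$$f(U)-f(x)\le\lambda+\sum_ie(c_i,P_i)+\mathrm{dist}(c_j,x),$$

where $i$ ranges over the run. Hence $\mathrm{cost}(U)\le5k\lambda+5\sum_i\omega(c_i,P_i)$. Sum over the runs, and split the clusters that are too large. □

## 4 Approximating optimal k-anonymity

### 4.1 A fully polynomial algorithm

**Proof of Theorem 1.2(1).** Consider spanning forests of the complete graph on $D$, with edge lengths dist, whose trees have at least $k$ vertices each. By (4), some such forest has length at most $2\,OPT$. The shortest one can be approximated within a factor of 2 in fully polynomial time [IKK93, GW94]. Apply Lemma 3.5 to the resulting forest, with $m=k$ and the zero-weight stars $(x,\{x\})$. The cost is at most $40k\cdot OPT$. □

### 4.2 Relaxing the anonymity level

**Proof of Theorem 1.2(2).** As in [MW04, GT09], run the greedy set cover algorithm on all sets $S$ with $k\le|S|<2k$, here with weights $\mathrm{cost}(S)$. It returns a cover of total cost $C\le(1+\ln2k)\,OPT$ [Chv79].

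For each $S$ in the cover, let its *core* be the $m$ records of $S$ nearest to $c_S$, and let $\rho_S$ be the largest of their distances. At least $k-m+1$ records of $S$ are at distance $\rho_S$ or more from $c_S$. So (4) gives $\rho_S\le2\,\mathrm{cost}(S)/(k-m+1)$.

Order the sets by nondecreasing $\rho_S$. Give each record to the first set whose core contains it. If it lies in no core, give it to any set of the cover that contains it. This defines stars $(c_S,P_S)$ of total weight at most $3C$.

If the core of $S$ meets an earlier core, join $S$ to one such earlier set. That edge has length at most $2\rho_S$. The first set of each component meets no earlier core with its own, so it receives its entire core. Lemma 3.5 therefore applies, and gives cost at most $15C+40kC/(k-m+1)$. □

### 4.3 A sublinear approximation ratio

The algorithm for Theorem 1.2(3) has three phases.

**Phase 1: Forming groups.** Run the algorithm of Section 4.2 with $m=\lceil2k/3\rceil$. We call its clusters $G_1,\dots,G_t$ *groups*. Their sizes lie in $[2k/3,2k-1]$. If $t=1$, then $\{D\}$ is the only feasible clustering, so assume $t\ge2$. Let $c_j$ be the center of $G_j$, and let $h(x)$ be the index of the group of $x$. By (4),

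$$W:=\sum_j\omega(c_j,G_j)=O(\log k)\cdot OPT.$$

**Phase 2: Moving records.** Define the *price* of group $j$ by $p_j=k\min_{i\ne j}\mathrm{dist}(c_i,c_j)$. Put $\mu(x,h(x))=0$, and

$$\mu(x,j)=k\,e(c_j,\{x\})+\mathrm{dist}(c_{h(x)},c_j)\quad\text{for }j\ne h(x).$$

Let $F$ be a set of *exempt* groups. Every group $j\notin F$ gets $k$ slots. An *assignment* fills some slots with distinct records. It pays $\mu(x,j)$ for putting $x$ in a slot of $j$, and $p_j$ for each empty slot of $j$. Let $M(F)$ be the least cost of an assignment, which is computable by weighted bipartite matching. We seek a set $F$ with a small value of

$$\Phi(F)=M(F)+p(F),\qquad\text{where }p(F)=\sum_{j\in F}p_j.$$

The cost $\mu$ overcharges a group that imports many records, since one generalization might serve them all. The next lemma rests on the fact that such a group has a low price.

**Lemma 4.1** *Let $Z=W+3\,OPT$. For every $\theta\ge1$ there is a set $F^*$ with $p(F^*)\le(3+2k/\theta)Z$ and $M(F^*)\le(2\theta+2)Z$.*

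**Proof.** Fix an optimal clustering. By (4), its clusters $O$ satisfy $\sum_O\omega(c_O,O)\le3\,OPT$. For $x\in O$ let

$$\tau(x)=\mathrm{dist}(c_{h(x)},x)+\mathrm{dist}(x,c_O),$$

and extend $\tau$ additively to sets. Then $\tau(D)\le Z$. Let $j(O)$ be a group whose center is nearest to $c_O$. For all $x\in O$,

$$\mathrm{dist}(c_O,c_{j(O)})\le\tau(x),\qquad\mathrm{dist}(c_{h(x)},c_{j(O)})\le2\tau(x).\tag{5}$$

Call $x\in O$ *displaced* if $h(x)\ne j(O)$. In that case both $p_{h(x)}$ and $p_{j(O)}$ are at most $2k\tau(x)$. For each $j$, choose a cluster $O_j$ with $j(O_j)=j$ if there is one. There are three cases.

- There is no $O_j$. Then every record of $G_j$ is displaced, so $p_j\le3\tau(G_j)$. Put $j$ in $F^*$.
- $O_j$ has at least $\theta$ displaced records. Then $p_j\le(2k/\theta)\tau(O_j)$. Put $j$ in $F^*$.
- $O_j$ has fewer than $\theta$ displaced records. Fill the slots of $j$ from $O_j$. Only displaced records $x$ pay, and (3) and (5) give $\mu(x,j)\le\tau(O_j)+\omega(c_{O_j},O_j)+2\tau(x)$.

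The clusters $O_j$ are disjoint, so the assignment is valid. Summing over $j$ gives both bounds. □

We choose $F$ greedily, in the manner of [Wol82, CN06]. Start with $F=\{j:p_j=0\}$. Write $\Delta_j=M(F)-M(F\cup\{j\})$. While some $j\notin F$ has $\Delta_j>p_j$, add one that maximizes $\Delta_j/p_j$.

**Lemma 4.2** *The resulting $F$ satisfies $\Phi(F)\le M(F^*)+(1+\ln k)\,p(F^*)$ for every $F^*$.*

**Proof.** The value $M(F)$ equals $\sum_{j\notin F}kp_j$ minus the maximum weight of a matching between records and slots, with weights $p_j-\mu(x,j)$. The maximum weight of a bipartite matching is a submodular function of the set of vertices available on one side [Sha62]. Hence $M$ is supermodular. It is also nonincreasing, so at every step

$$\sum_{j\in F^*\setminus F}\Delta_j\ge z:=M(F)-M(F^*).\tag{6}$$

Let $P=p(F^*)$. If $P=0$, the claim holds initially, and $\Phi$ only decreases. Assume $P>0$. Initially $z\le kP$, since the slots of $F^*$ may be left empty. By (6), whenever $z>P$ some $j$ has $\Delta_j/p_j\ge z/P>1$. So the final value $z_0$ of $z$ is at most $P$.

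Let $\psi(y)=1$ for $y\le P$ and $\psi(y)=P/y$ for $y>P$. A step that lowers $z$ to $z'$ pays at most $\psi(z)(z-z')\le\int_{z'}^z\psi$. Thus $p(F)\le\int_{z_0}^{kP}\psi=P-z_0+P\ln k$. □

**Phase 3: Producing a clustering.**

**Lemma 4.3** *Given $F$, one can find in polynomial time a $k$-anonymization of loss at most $5W+35\,\Phi(F)$.*

**Proof.** Write $\Phi=\Phi(F)$ and take an optimal assignment. Add to $F$ every group with an empty slot, and cancel the assignments to its slots. The sum of $p(F)$ and the assignment cost remains at most $\Phi$.

Let $P_j$ consist of the records in the slots of $j$ and the unassigned records of $G_j$. These sets partition $D$ and have size at most $3k$. Also, $|P_j|\ge k$ for $j\notin F$. Sub-additivity of $e$ and the triangle inequality give $\sum_j\omega(c_j,P_j)\le W+\Phi$.

Join each $j\in F$ to its nearest other group, by an edge of length $p_j/k$. Suppose that a component holds fewer than $k$ records. Then it consists of exempt groups only, and of at least two of them. These groups originally held at least $4k/3$ records, so more than $k/3$ of their records were moved to non-exempt groups. Among these moves, choose one with the smallest distance between the two centers, and add the corresponding edge. Its length is at most $3/k$ times the total cost of these moves.

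Now every component holds at least $k$ records, and $k\Lambda\le3\Phi$. Apply Lemma 3.5. □

**Proof of Theorem 1.2(3).** Take $\theta=\sqrt{k\log k}$. Lemmas 4.1 and 4.2 give $\Phi(F)=O(\sqrt{k\log k})\cdot Z$, and $Z=O(\log k)\cdot OPT$. Lemma 4.3 completes the proof. Only Phase 1 needs time $n^{O(k)}$. □

## 5 Hardness of approximation

We prove Theorem 1.1 for item deletion and then apply Lemma 3.2. Items will have rational weights, which are removed by scaling and duplicating items.

The instance consists of layers of *hubs*, which are sets of similar records. Each hub of layer 0 lacks $g$ records. A hub can borrow records from the next layer, but then the lenders lack records in turn. Alternatively, a hub can be given up, at a cost that falls by a factor $b$ from each layer to the next. In a YES instance, the shortage stays concentrated on few hubs until the last layer, where giving them up is cheap. In a NO instance, each layer disperses the shortage by a factor of about $b$, and passing it on gains little.

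We use the following Chernoff bound: a sum of independent indicators with mean at most $u/6$ reaches $u$ with probability at most $2^{-u}$.

### 5.1 Tests

**Lemma 5.1** *Fix $\gamma\in(0,1)$ and a power of two $g>3/\gamma$. There is an NP-hard promise problem with the following property. From an instance and any $2\le q\le g^2$, one can compute in polynomial time a set $Y$ partitioned into classes of size $q$, a set $T$ of tests with $|T|=|Y|$, and distributions $P_{t,a}$ on $Y$, for $t\in T$ and $a\in\mathbb Z_q$, such that:*

*(a) The average of all the $P_{t,a}$ is uniform.*

*(b) For a YES instance there is a set $Y^*$, with one element in each class, such that all but a $1/g$ fraction of the tests $t$ have an $a$ with $P_{t,a}(Y^*)\ge1/(9\log g)$.*

*(c) For a NO instance and any $\phi:Y\to[0,1]$ of mean at most $1/g$, all but a $\gamma$ fraction of the tests $t$ satisfy $\mathbb E_{P_{t,a}}\phi\le9/(\gamma g)$ for every $a$.*

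The proof is in the appendix.

### 5.2 The construction

Fix an integer $L\ge1$ and put $\gamma=1/(4L)$. Let $b$ be a power of two that is sufficiently large in terms of $L$. Set

$$g=b^L,\qquad s=18g\log g,\qquad\kappa=6s/g,\qquad d_i=g/b^i\quad(0\le i\le L).$$

Let $q_0=1$, and $q_i=gb^i$ for $1\le i\le L$. Let $k\ge4g^2bs$. Then

$$d_i\,q_{i+1}\,s\le k/4\quad(0\le i<L),\qquad g\le k/4.\tag{7}$$

Given an instance of the promise problem, let $Y_i,T_i$ be the sets of Lemma 5.1 for $q=q_i$, where $1\le i\le L$.

**Hubs and blocks.** There are layers $0,\dots,L$. Layer $i$ consists of *blocks* of $q_i$ hubs each. A block and its hubs have an *address* in $T_{i+1}\times\dots\times T_L$; in layer $L$ the address is empty.

Layer 0 has one block per address. In layer $i\ge1$, the hubs with any given address form $\kappa^iq_i\prod_{1\le j<i}|T_j|$ disjoint copies of $Y_i$, and the blocks are the classes of these copies. Thus layer $i$ has $N_i=\kappa^iN_0$ blocks, where $N_0=\prod_j|T_j|$.

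**Bundles and links.** Let $X$ be a block of layer $i<L$, with address $(t,\alpha)$, where $t\in T_{i+1}$. It has a *bundle* $(X,a)$ for each $a\in\mathbb Z_{q_{i+1}}$, and each bundle has $s$ *links*. Each link independently draws $y$ from $P_{t,a}$. Its *source* is a uniformly random copy of $y$ among the hubs of layer $i+1$ with address $\alpha$.

By (a), a hub of layer $i+1$ is the source of $s/\kappa=g/6$ links in expectation. If a hub is the source of more than $g$ links, we discard all of those links.

**Items.** A block $X$ of layer $i$ has two item sets of its own, $I_X$ and $J_X$. Each has total weight $d_i$, spread evenly over its items.

- $I_X$ consists of the binary vectors indexed by the hubs of $X$. Let $I_h$ be those with a 1 at hub $h$. Then $I_h$ weighs $d_i/2$, and $I_h\cap I_{h'}$ weighs $d_i/4$ for distinct $h,h'\in X$.
- $J_X$ consists of the vectors over $\{1,\dots,d_i\}$ indexed by the bundles of $X$; in layer $L$ it is a single item. Let $J_{X,a}$ be those with a 1 at bundle $a$. Each $J_{X,a}$ weighs 1, and a union of $u$ of them weighs $d_i(1-(1-1/d_i)^u)\ge\frac12\min(u,d_i)$.

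**Records.** For a hub $h\in X$ put $B_h=I_h\cup J_X$. Each surviving link of a bundle $(X,a)$, with source $h'$, becomes the record

$$B_{h'}\cup I_X\cup(J_X\setminus J_{X,a}).$$

We say that this link is *owned* by $h'$ and *enters* $X$. Each hub $h$ also owns *plain* records, equal to $B_h$. Their number is chosen so that $h$ owns $k-g$ records in total if it is in layer 0, and $k$ records otherwise. Every hub has at least $k-g$ plain records. Finally, we pad with empty records as in Lemma 3.2.

For fixed $k$ and $L$, the construction takes randomized polynomial time.

### 5.3 YES instances

**Lemma 5.2** *For a YES instance, with probability at least $9/10$ some $k$-anonymization deletes weight at most $140kN_L$.*

**Proof.** Call a hub *marked* if it lies in layer 0 or is a copy of an element of $Y_i^*$. Each block has exactly one marked hub. A block of layer $i<L$ is *served* if one of its bundles has at least $g$ surviving links with marked sources.

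Suppose that the test in the address of a block satisfies (b). The corresponding bundle has at least $2g$ links with marked sources in expectation. It has fewer than $g$ with probability at most $e^{-g/4}$. Each of its links is discarded with probability at most $2^{-g}$. Tests occur equally often in a layer, so the expected fraction of unserved blocks there is at most $1/g+e^{-g/4}+s2^{-g}\le2/g$.

Form the following clusters.

- The $k$ records owned by an unmarked hub form a cluster. Its plain records lose nothing.
- In a served block, the plain records of the marked hub form a cluster with $g$ links of one bundle that have marked sources. Each of these plain records loses weight 1.
- All other records join the empty records. A plain record then loses at most 2 in layer $L$, and at most $2g$ elsewhere.

A link that enters a block of layer $i$ weighs at most $4d_i$. By (7), all the links that enter one block together weigh at most $k$. So the expected loss is at most

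$$\Big(k+2k+2gk\cdot\frac2g\Big)\sum_iN_i\le14kN_L.$$

Markov's inequality completes the proof. □

### 5.4 NO instances

Let $K=N_0g/\log^2g$. Call a set $H$ of hubs of layer $i+1$ *small* if $|H|\le N_0b^{i+1}/\log^2g$. In particular $|H|\le K$. An address of layer $i$ is *bad for $H$* if, for some bundle of a block with that address, a link picks its source in $H$ with probability greater than $9/(\gamma g)$. This notion does not depend on the random choices.

**Lemma 5.3** *For a NO instance and any small $H$, at most a $1/(2L)$ fraction of the addresses are bad for $H$. Moreover, with probability at least $9/10$ the following holds for all $i<L$ and all small $H$ in layer $i+1$. Any set of at most $K$ bundles of layer $i$, whose addresses are not bad for $H$, has fewer than $4000LK\log g$ links with sources in $H$.*

**Proof.** The density of $H$ in its layer is at most $1/(g\log^2g)$. Hence its density among the hubs with address $\alpha$ exceeds $1/g$ for at most a $1/\log^2g\le\gamma$ fraction of the $\alpha$. For every other $\alpha$, apply (c), with $\phi(y)$ the fraction of the copies of $y$ with address $\alpha$ that lie in $H$. So at most a $2\gamma=1/(2L)$ fraction of the addresses $(t,\alpha)$ are bad.

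Fix $H$ and a set of bundles as in the statement. The expected number of links in question is at most $9Ks/(\gamma g)=648LK\log g$. The stated bound therefore fails with probability at most $g^{-4000LK}$.

A layer has at most $N_Lg^2$ hubs and at most $N_Lg^2$ bundles. So each of the two sets can be chosen in at most

$$(eN_Lg^2/K)^K=(e\kappa^Lg\log^2g)^K\le g^{2K}$$

ways. A union bound completes the proof. □

**Lemma 5.4** *If the conclusions of Lemma 5.3 hold, every $k$-anonymization deletes weight more than $kN_0g/\log^3g$.*

**Proof.** Suppose that a clustering with clusters of size at least $k$ deletes weight $\Delta\le kN_0g/\log^3g$.

*The clusters.* Let $h$ be a hub in a block $X$ of layer $i$. A cluster *keeps* $h$ if the items common to its records include weight more than $d_i/4$ of $I_h$. Every record of such a cluster is owned by $h$ or enters $X$. By (7) there are fewer than $2k$ such records, and at most $k/2$ of them are not plain.

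Hence at most one cluster keeps $h$. If it exists, we denote it by $S_h$, and it contains at least $k/2$ plain records of $h$. Such records cannot lie in a cluster that keeps another hub. So distinct hubs have distinct clusters $S_h$.

Say that $h$ *uses* a bundle of $X$ if $S_h$ contains a link of that bundle. Call $h$ *intact* if $S_h$ exists and $h$ uses fewer than $d_i$ bundles. Otherwise call it *broken*.

If $S_h$ does not exist, each plain record of $h$ loses at least $d_i/4$. If $h$ uses $u$ bundles, each of its plain records in $S_h$ loses at least $\frac12\min(u,d_i)$. So the plain records of a broken hub lose at least $kd_i/8$ in total, and those of an intact hub that uses $u$ bundles lose at least $ku/4$. Consequently:

- layer $i$ has at most $8\Delta/(kd_i)$ broken hubs;
- the intact hubs together use at most $4\Delta/k\le K$ bundles.

*Tracing the shortage.* Put $g$ tokens on each hub of layer 0. We move the tokens through the layers, removing some along the way. When they are in layer $i$, two invariants will hold.

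1. Each hub holds at most $d_i\log^2g$ tokens.
2. If an intact hub $h$ holds $u$ tokens, then $S_h$ contains at most $k-u$ records owned by $h$.

Both hold in layer 0.

In layer $i$, first remove the tokens on broken hubs. By invariant 1, this removes at most $8\Delta\log^2g/k\le8N_0g/\log g$ tokens.

Now let an intact hub $h\in X$ hold $u$ tokens. By invariant 2, $S_h$ contains at least $u$ links that enter $X$. In layer $L$ there are no such links, so no tokens remain. For $i<L$, move the tokens along $u$ distinct such links to their sources. Every link carries at most one token. A link that brings a token to an intact hub $h'$ is owned by $h'$ and lies in $S_h\ne S_{h'}$. Thus invariant 2 holds in layer $i+1$.

To restore invariant 1, let $H$ be the set of hubs that now hold more than $d_{i+1}\log^2g$ tokens, and remove all their tokens. There are at most $N_0g$ tokens, so $H$ is small. We count the removed tokens according to the address of layer $i$ from which they came.

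- That address is a suffix of the token's starting address, and the starting addresses are evenly distributed. So at most $N_0g/(2L)$ tokens came from addresses that are bad for $H$.
- The other tokens came along distinct links of at most $K$ bundles. By Lemma 5.3, there are fewer than $4000LN_0g/\log g$ of them.

Over all layers, the number of removed tokens is at most

$$N_0g\Big(\frac12+\frac{8(L+1)+4000L^2}{\log g}\Big)<N_0g.$$

But no token remains at the end, a contradiction. □

**Proof of Theorem 1.1.** Choose $L$ with $L/(3L+1)>1/3-\varepsilon$. For large $k$, let $b$ be the largest power of two with $4g^2bs\le k$. Then $k=O_L(b^{3L+1}\log b)$. The ratio between the bounds of Lemmas 5.4 and 5.2 is

$$\frac{g}{140\,\kappa^L\log^3g}=\Omega_L\Big(\frac{b^L}{\log^{L+3}b}\Big).$$

For large $k$ it exceeds $4k^{1/3-\varepsilon}$. Passing to $\Pi_{ne}$ by Lemma 3.2 loses a factor of at most 4. Hence a polynomial-time $k^{1/3-\varepsilon}$-approximation, for either objective, would decide the problem of Lemma 5.1 with error probability at most $1/10$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

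## 6 Conclusions

For admissible generalization rules, the non-uniform entropy measure can be approximated within a ratio that depends only on $k$. This answers the question of [GT09]. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, that ratio must be polynomial in $k$, even for binary tables and fixed $k$. The difficulty lies in the last few records of each cluster, since a constant relative slack in the anonymity level brings the ratio back to $O(\log k)$.

Two problems remain open. The first is to close the gap between the exponents $1/3$ and $1/2$. The second is to derandomize the reduction, so that Theorem 1.1 would rest on $\mathrm P\ne\mathrm{NP}$ alone.

## 7 Appendix

### 7.1 Two known results

**The 2-to-2 Games Theorem** [DKK+18, KMS23]. A 2-to-2 game is a bipartite multigraph with a constraint on each edge. Each constraint is a relation on $[R]\times[R]$ that is the union of two disjoint bijections. For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games where some labeling of the vertices by $[R]$ satisfies a $1-\delta$ fraction of the edges from games where none satisfies more than a $\delta$ fraction.

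**Noise correlation.** For $\phi:\mathbb Z_q^R\to[0,1]$, let $\mathrm{Inf}_j^{\le\ell}(\phi)$ be the sum of $|\hat\phi(\chi)|^2$ over the characters $\chi$ that involve coordinate $j$ and at most $\ell$ coordinates in all. This quantity is convex in $\phi$ and at most 1, and its sum over $j$ is at most $\ell$. Let $\mathsf N_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and otherwise resamples it uniformly.

For all $q$, $0<\rho<1$ and $\eta>0$, there are $\beta>0$ and $\ell$, independent of $R$, with the following property. If $\phi,\psi:\mathbb Z_q^R\to[0,1]$ and $\mathrm{Inf}_j^{\le\ell}(\phi)<\beta$ for all $j$, then

$$\mathbb E[\psi\cdot\mathsf N_\rho\phi]\le(\mathbb E\phi\cdot\mathbb E\psi)^{1/(1+\rho)}+\eta.\tag{8}$$

This is [DMR09, Theorem 3.1], with its Gaussian term bounded by two-function hypercontractivity [OD14].

### 7.2 Proof of Lemma 5.1

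Put $\rho=1/(3\log g)$ and $\eta=g^{-3}$. Choose $\beta,\ell$ so that (8) holds for all $q\le g^2$, and let $\delta<\min\{1/(3g),\gamma\beta^2/(12\ell)\}$. The promise problem is that of the 2-to-2 Games Theorem with this $\delta$.

Replace each edge by two parallel edges, one for each of its bijections. Let $(U,V,E)$ be the resulting multigraph. A labeling $\sigma$ satisfies an edge $e=(u,v)$ with bijection $\pi_e$ if $\pi_e(\sigma(v))=\sigma(u)$. We weight the vertices of $U$ by their degrees. In the YES case, Markov's inequality gives a labeling $\sigma$ that satisfies at least a third of the edges at $u$, for all but a $3\delta\le1/g$ fraction of the $u$. In the NO case, no labeling satisfies more than a $\delta$ fraction of $E$.

Let $Y=T=E\times\mathbb Z_q^R$. The classes of $Y$ are the sets $\{(e,x+a\mathbf1):a\in\mathbb Z_q\}$. Let $t=(e_0,y)$ be a test, and let $u\in U$ be the endpoint of $e_0$. To sample from $P_{t,a}$:

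1. Choose a uniform edge $e=(u,v)$ at $u$, and then a uniform edge $e'$ at $v$.
2. Apply the noise to $y+a\mathbf1$, obtaining $y'$.
3. Output $(e',y'\circ\pi_e)$.

**(a)** If $t$ is uniform, then $e'$ and $y'\circ\pi_e$ are uniform and independent.

**(b)** Let $Y^*$ consist of the pairs $(e',x)$ with $x_{\sigma(v)}=0$, where $v\in V$ is the endpoint of $e'$. It has one element in each class. Take $a=-y_{\sigma(u)}$. The output lies in $Y^*$ whenever $e$ is satisfied and the noise keeps coordinate $\sigma(u)$. For all but a $1/g$ fraction of the tests, this has probability at least $\rho/3=1/(9\log g)$.

**(c)** Let $\phi_v(x)$ be the average of $\phi(e',x)$ over the edges $e'$ at $v$. Let $\phi_u(y)$ be the average of $\phi_v(y\circ\pi_e)$ over the edges $e=(u,v)$ at $u$. Then

$$\mathbb E_{P_{t,a}}\phi=(\mathsf N_\rho\phi_u)(y+a\mathbf1).$$

Put $\mu=3/(\gamma g)$ and $\nu=\gamma/(3q)$. By Markov's inequality, $\mathbb E\phi_u>\mu$ for at most a $\gamma/3$ fraction of the $u$.

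Next, at most a $\gamma/3$ fraction of the $u$ have a coordinate $j$ with $\mathrm{Inf}_j^{\le\ell}(\phi_u)\ge\beta$. Suppose otherwise, and label each such $u$ by such a $j$. By convexity, at least a $\beta/2$ fraction of its edges $e=(u,v)$ have $\mathrm{Inf}^{\le\ell}_{\pi_e^{-1}(j)}(\phi_v)\ge\beta/2$. Each $v$ has at most $2\ell/\beta$ coordinates of influence at least $\beta/2$; label it by a random one, if any exists. The expected fraction of satisfied edges is at least $\gamma\beta^2/(12\ell)>\delta$, a contradiction.

Fix a $u$ of neither kind, and let $B=\{y:\mathsf N_\rho\phi_u(y)>3\mu\}$. We claim that $B$ has density less than $\nu$. Otherwise, some $[0,1]$-valued $\psi$ supported on $B$ has mean exactly $\nu$. Since $\mu\nu=1/(gq)\ge g^{-3}$, inequality (8) gives

$$3\mu\nu<\mathbb E[\psi\cdot\mathsf N_\rho\phi_u]\le(\mu\nu)^{1-\rho}+g^{-3}\le2\mu\nu+\mu\nu,$$

which is impossible. So at most a $q\nu=\gamma/3$ fraction of the $y$ have a shift $y+a\mathbf1$ in $B$.

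The three exceptions together account for at most a $\gamma$ fraction of the tests. Since $3\mu=9/(\gamma g)$, this proves (c). □
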